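\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Proportional compensation: a pigeonhole proof]{A pigeonhole proof of the Rokhlin--Usov theorems on the proportional compensation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fixed budget is paid to $N$ producers under a normative, a linear piece rates, or a proportional scheme, which yield total outputs $s^*$, $\hat s$ and $\overline s$ respectively. Rokhlin and Usov proved that $\hat s/\overline s\to 1$ and $s^*/\overline s\to\alpha^{1/\alpha}$ as $N\to\infty$ in two cases: for identical convex costs with power asymptotics of order $\alpha\ge 1$ at zero, and for costs $c_ix^\alpha$, $\alpha>1$, provided that the largest share of a producer under piece rates tends to zero. We deduce both results from one inequality, valid for smooth increasing convex costs: $\hat s-\overline s$ lies between zero and the largest individual output under piece rates. Its proof uses only the first-order conditions and the pigeonhole principle. We also show that the condition on the shares is necessary in the second case, and that $s^*/\overline s\to1$ almost surely for linear costs with i.i.d.\ slopes bounded away from zero.
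\end{abstract}

\maketitle

\section{Introduction} \label{sec:1}
Suppose that $N\ge 2$ agents produce the same good, and that $x_i$ units cost agent $i$ the amount $\varphi_i(x_i)$. A manager has a budget $M>0$ and wants as much of the good as possible. If the costs are known, she can prescribe a production plan and pay its cost (the \emph{normative} scheme), or post the unit price that exhausts the budget (the \emph{linear piece rates} scheme). Let $s^*$ and $\hat s$ be the resulting total outputs.

Without knowing the costs, she can still divide the budget in proportion to the outputs. This \emph{proportional} scheme is a game with the payoffs
\begin{equation} \label{1.1}
 M\frac{x_i}{x_1+\dots+x_N}-\varphi_i(x_i),\qquad x_i\ge 0,
\end{equation}
where $0/0=0$. Its equilibrium total output $\overline s$ is compared with the two benchmarks through the prices of anarchy
$$\mathscr A_N=s^*/\overline s,\qquad \mathscr A'_N=\hat s/\overline s.$$

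Rokhlin and Usov \cite{RokUso} found the limits of these ratios for identical costs with power asymptotics and, in their main result \cite[Theorem 2]{RokUso}, for heterogeneous power costs subject to condition (\ref{3.3}) below. The only proof of the latter result known to us is theirs. It computes $s^*$ by Lagrange duality and $\hat s$ in closed form. It then encloses the implicitly defined replacement functions of the agents between explicit functions, beyond thresholds depending on an auxiliary parameter, and locates $\overline s$ using the monotonicity of the share functions of \cite{CorHar05}. Finally, the parameter is sent to $1$.

Our proof needs none of these steps. The agents' shares of the output sum to one under any scheme, so some agent's share does not grow when piece rates are replaced by the proportional scheme. The two first-order conditions of this one agent give the lower bound in
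\begin{equation} \label{1.2}
 \hat s-\max_{1\le i\le N}\hat x_i\le\overline s\le\hat s,
\end{equation}
where $\hat x_i$ are the individual outputs under piece rates. The argument applies to all the convex costs described in Section \ref{sec:2}, so it covers both theorems at once.

The game (\ref{1.1}) is a Cournot market with inverse demand $M/s$, and $\hat s$ is the competitive output of that market. Comparing the two equilibria is a classical subject: see \cite{Ruf71,Nov80}, and \cite{GueHar85,JohTsi04,TsiXu14} for welfare estimates in Cournot and related models. The closest precedent of (\ref{1.2}) that we know is due to Novshek \cite{Nov80}: for identical firms with U-shaped average costs and free entry, the Cournot output is within one firm's efficient scale of the competitive output. Writing the equilibrium conditions in terms of shares is standard, see \cite{CorHar05}. The selection of an agent with a small share occurs, for linear costs, in the proof of \cite[Theorem 3]{RokUso}, which draws on \cite{Voj16}.

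Section \ref{sec:2} records the first-order conditions of the three schemes. In Section \ref{sec:3} we prove (\ref{1.2}) (Lemma \ref{lem:1}) and deduce Theorems 1 and 2 of \cite{RokUso}, which keep their numbers here. The rest of that section is supplementary. It shows that (\ref{3.3}) is necessary (Remark \ref{rem:2}) and proves the assertion on i.i.d.\ linear costs stated as \cite[Conjecture 1]{RokUso} (Theorem \ref{th:3}). All references to \cite{RokUso} are to the arXiv version. We have not compared it with the full journal text, and we make no priority claim for the supplementary results.

\section{First-order conditions for the three schemes} \label{sec:2}
As in \cite{RokUso}, each $\varphi_i:\mathbb R_+\to\mathbb R_+$ is convex, vanishes at $0$, and is twice continuously differentiable with $\varphi_i'>0$ on $(0,\infty)$. With $\varphi_i'(0)$ understood as the right derivative, $\varphi_i'$ is continuous and non-decreasing on $\mathbb R_+$.

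(i) \emph{Normative scheme}. By definition,
$$ s^*=\sup\left\{\sum_{i=1}^N x_i:\ \sum_{i=1}^N\varphi_i(x_i)\le M,\ x\ge 0\right\}.$$
The supremum is attained at any plan $x^*$ that spends the budget and equalizes the marginal costs:
\begin{equation} \label{2.1}
 \sum_{i=1}^N\varphi_i(x_i^*)=M,\qquad \varphi_1'(x_1^*)=\dots=\varphi_N'(x_N^*)=\nu>0.
\end{equation}
Indeed, for a feasible $x$ convexity gives $\nu\sum_i(x_i-x_i^*)\le\sum_i(\varphi_i(x_i)-\varphi_i(x_i^*))\le 0$.

(ii) \emph{Linear piece rates scheme}. Here $\hat x_i$ maximizes $\mu x_i-\varphi_i(x_i)$ over $x_i\ge0$, and the price $\mu$ satisfies $\mu\hat s=M$, where $\hat s=\sum_i\hat x_i$. Equivalently, $\hat s>0$ and for all $i$
\begin{equation} \label{2.2}
 \varphi_i'(\hat x_i)\ge\frac{M}{\hat s},\quad\text{with equality if } \hat x_i>0.
\end{equation}
To see that $\hat s$ is well defined, note that (\ref{2.2}) describes the maximizers of the concave function $M\ln\sum_i x_i-\sum_i\varphi_i(x_i)$ on $\mathbb R_+^N\setminus\{0\}$. A maximizer exists, since this function tends to $-\infty$ at the origin and at infinity. All maximizers have the same sum, since the logarithm is strictly concave. We write
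$$\hat\sigma_i=\hat x_i/\hat s,\qquad \delta_N=\max_{1\le i\le N}\hat\sigma_i.$$

(iii) \emph{Proportional scheme}. Let $\overline x$ be a pure Nash equilibrium of (\ref{1.1}), and let $\overline s=\sum_i\overline x_i$. (There is exactly one such equilibrium \cite{SziOku97,CorHar05}. As in \cite{RokUso}, this fact makes $\overline s$ well defined; it plays no other role here.) An agent whose rivals produce nothing has no best response, because his payoff does not attain its supremum $M$. So at $\overline x$ the rivals of every agent have positive total output, and his payoff is differentiable in his own output. With $\overline\sigma_i=\overline x_i/\overline s$, the first-order conditions are
\begin{equation} \label{2.3}
 \varphi_i'(\overline x_i)\ge\frac{M}{\overline s}(1-\overline\sigma_i),\quad\text{with equality if } \overline x_i>0.
\end{equation}

\section{The prices of anarchy for many producers} \label{sec:3}
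We begin with (\ref{1.2}), written in terms of the largest share.

\begin{lemma} \label{lem:1}
For any $N\ge 2$ and any costs as in Section \ref{sec:2},
$$(1-\delta_N)\hat s\le\overline s\le\hat s.$$
In particular, $\mathscr A_N'\to 1$ whenever $\delta_N\to 0$.
\end{lemma}
\begin{proof}
If $\overline s>\hat s$, then $\overline x_i>\hat x_i\ge 0$ for some $i$, and (\ref{2.2}), (\ref{2.3}) give the contradiction
$$\frac{M}{\hat s}\le\varphi_i'(\hat x_i)\le\varphi_i'(\overline x_i)\le\frac{M}{\overline s}.$$
Hence $\overline s\le\hat s$.

Over the agents with $\hat x_j>0$, the shares $\hat\sigma_j$ sum to $1$ and the shares $\overline\sigma_j$ sum to at most $1$. So one of these agents has $\overline\sigma_j\le\hat\sigma_j$. Then $\overline x_j=\overline\sigma_j\overline s\le\hat\sigma_j\hat s=\hat x_j$, and (\ref{2.3}), (\ref{2.2}) give
\[
\frac{M}{\overline s}(1-\delta_N)\le\frac{M}{\overline s}(1-\overline\sigma_j)\le\varphi_j'(\overline x_j)\le\varphi_j'(\hat x_j)=\frac{M}{\hat s}.\qedhere
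\]
\end{proof}

Since $\mathscr A_N=(s^*/\hat s)\mathscr A_N'$, it remains to find $\delta_N$ and $s^*/\hat s$. Neither quantity involves the game.

\begin{theorem}[Rokhlin--Usov] \label{th:1}
Let all agents have the same cost $\varphi$, where, for some $c>0$ and $\alpha\ge1$,
\begin{equation} \label{3.1}
 \varphi(y)\sim cy^\alpha,\qquad\varphi'(y)\sim\alpha cy^{\alpha-1}\qquad\text{as } y\downarrow 0.
\end{equation}
Then
\begin{equation} \label{3.2}
 \lim_{N\to\infty}\mathscr A_N=\alpha^{1/\alpha},\qquad\lim_{N\to\infty}\mathscr A_N'=1.
\end{equation}
\end{theorem}
\begin{proof}
The functions $\varphi(y)$ and $y\varphi'(y)$ increase strictly and continuously from $0$ to $\infty$. So the equations
$$\varphi(y^*)=M/N=\hat y\varphi'(\hat y)$$
define positive numbers $y^*$, $\hat y$, which tend to $0$ as $N\to\infty$. The constant plans $x_i^*=y^*$ and $\hat x_i=\hat y$ satisfy (\ref{2.1}) and (\ref{2.2}) respectively. Thus $\delta_N=1/N$. By (\ref{3.1}) we have $c(y^*)^\alpha\sim\alpha c\hat y^\alpha$, so $s^*/\hat s=y^*/\hat y\to\alpha^{1/\alpha}$. Now apply Lemma \ref{lem:1}.
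\end{proof}

We pass to the main result, on heterogeneous agents.

\begin{theorem}[Rokhlin--Usov] \label{th:2}
Let $\varphi_i(x)=c_ix^\alpha$ with $c_i>0$ and $\alpha>1$. The limits (\ref{3.2}) hold if
\begin{equation} \label{3.3}
 \lim_{N\to\infty}\sum_{i=1}^N\left(\frac{\min_{1\le k\le N}c_k}{c_i}\right)^{1/(\alpha-1)}=\infty.
\end{equation}
\end{theorem}
\begin{proof}
Put $w_i=c_i^{-1/(\alpha-1)}$ and $W=\sum_{i=1}^N w_i$. For $t>0$ the plan $x_i=tw_i$ has total output $tW$ and total cost $t^\alpha W$, and all its marginal costs equal $\alpha t^{\alpha-1}$. So it satisfies (\ref{2.1}) when $t^\alpha W=M$, and (\ref{2.2}) when $\alpha t^\alpha W=M$. Hence
\begin{equation} \label{3.4}
 s^*/\hat s=\alpha^{1/\alpha},\qquad \delta_N=\max_{1\le i\le N}w_i/W.
\end{equation}
The sum in (\ref{3.3}) equals $1/\delta_N$. Thus $\delta_N\to0$, and Lemma \ref{lem:1} completes the proof.
\end{proof}

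As $\alpha^{1/\alpha}\le e^{1/e}$, in both theorems the limit of the relative loss $1-\overline s/s^*$ is at most $1-e^{-1/e}<0.31$. This is the $31\%$ bound of \cite{RokUso}.

\begin{remark} \label{rem:1}
For the costs $c_ix^\alpha$, $\alpha>1$, the same choice of an agent gives a sharper estimate. Here $\varphi_i'(0)=0$, so (\ref{2.2}) and (\ref{2.3}) force all $\hat x_i$, $\overline x_i$ to be positive, and both conditions hold with equality. Their quotient is
\begin{equation} \label{3.5}
 \rho_N\left(\frac{\overline\sigma_i}{\hat\sigma_i}\right)^{\alpha-1}=1-\overline\sigma_i,\qquad\text{where }\rho_N=(\overline s/\hat s)^\alpha.
\end{equation}
Taking $i$ with $\overline\sigma_i\le\hat\sigma_i$, we get $\rho_N\ge 1-\delta_N$, that is,
$$\mathscr A_N'\le(1-\delta_N)^{-1/\alpha}.$$
This bound is implicit in \cite{RokUso}: it results from optimizing the auxiliary parameter in the proof of Theorem 2 there.
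\end{remark}

\begin{remark} \label{rem:2}
For the same costs, (\ref{3.3}) is necessary for each of the limits (\ref{3.2}). Indeed, by (\ref{3.4}) each of them means that $\rho_N\to1$. From (\ref{3.5}) we get $\overline\sigma_i\le\rho_N^{-1/(\alpha-1)}\hat\sigma_i$. Since $\rho_N\le1$ and both sets of shares sum to one,
$$\sum_{i=1}^N|\overline\sigma_i-\hat\sigma_i|=2\sum_{i=1}^N(\overline\sigma_i-\hat\sigma_i)^+\le2\left(\rho_N^{-1/(\alpha-1)}-1\right)\to0.$$
Suppose that $\delta_N\to d>0$ along a subsequence, and choose $i=i(N)$ with $\hat\sigma_i=\delta_N$. Then $\overline\sigma_i\to d$ along this subsequence, and (\ref{3.5}) becomes $1=1-d$ in the limit. This contradiction shows that $\delta_N\to0$, which is (\ref{3.3}).
\end{remark}

We finish with linear costs. Under piece rates the cheapest agent may now supply the whole output, and then the lower bound of Lemma \ref{lem:1} is void. Instead we apply the pigeonhole principle to the $k$ cheapest agents. For $k=2$ this is the argument used for the upper bound in \cite[Theorem 3]{RokUso}.

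\begin{theorem} \label{th:3}
Let $\varphi_i(x)=c_ix$, where $c_1,c_2,\dots$ are i.i.d.\ random variables bounded below by a positive constant. Then $\mathscr A_N\to1$ almost surely.
\end{theorem}
\begin{proof}
Arrange $c_1,\dots,c_N$ as $c_1^{(N)}\le\dots\le c_N^{(N)}$. The best normative plan spends the budget on a cheapest agent, so $s^*=M/c_1^{(N)}$. Applying (\ref{2.3}) to an agent with $\overline x_i>0$, we get $c_1^{(N)}\le M/\overline s$. Next, let $2\le k\le N$. One of the $k$ cheapest agents has $\overline\sigma_i\le1/k$, and for him (\ref{2.3}) gives $c_k^{(N)}\ge(1-1/k)M/\overline s$. Therefore
\begin{equation} \label{3.6}
 1\le\mathscr A_N\le\frac{k}{k-1}\cdot\frac{c_k^{(N)}}{c_1^{(N)}}.
\end{equation}

Let $a>0$ be the essential infimum of $c_1$. Almost surely all $c_i\ge a$ and, by the second Borel--Cantelli lemma, for every integer $m\ge1$ infinitely many $c_i$ are smaller than $a+1/m$. On this event $c_k^{(N)}\to a$ as $N\to\infty$ for every fixed $k\ge1$. Hence (\ref{3.6}) gives $\limsup_N\mathscr A_N\le k/(k-1)$ for every $k\ge2$. Since $\mathscr A_N\ge1$, the assertion follows on letting $k\to\infty$.
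\end{proof}

\end{document}
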